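# Pyramidal Neural Networks on Linearly Independent Inputs Provably Have Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the squared loss of pyramidal neural networks trained on linearly independent inputs. Critical points with full-rank weights are known to be global minima, and Nguyen and Hein (2017) conjectured that every local minimum is global. We disprove this conjecture. Take any sigmoid, tanh or softplus network with at least two hidden layers, and any class-balanced dataset with $m\ge4$ sufficiently large classes. We show that the loss has a local minimum at which $m-2$ classes receive the same output, although zero loss is attainable. Gradient descent converges to such minima from an open set of initializations. Moreover, we determine the architectures for which the conjecture holds for all activations and data: it does so if and only if there is at most one hidden layer or the third layer has a single unit. Finally, for two hidden layers, we show that it holds for almost all real-valued labels.

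## 1 Introduction

Deep networks are trained by local search on a non-convex loss, and it is a basic question when the local minima of this loss are global. One of the oldest positive answers concerns *pyramidal* networks, whose widths do not increase with depth, trained on *linearly independent* inputs. In this setting, every critical point at which the weight matrices have full rank is a global minimum [7, 11].

The rank condition excludes only a null set of parameters, but local minima may lie in that set. Nguyen and Hein argued that they should not, since nearby full-rank weights make the network more expressive. After their Theorem 3.4, they write: "Thus we conjecture that all local minima are indeed globally optimal" [11].

The setting is very favorable to the conjecture. A linear model already fits any labels, and the first layer can move the representation of each sample independently of the others. The general constructions of spurious local minima need many more samples than input dimensions, or data that linear models cannot fit [4, 6, 14], so they do not apply.

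We settle the conjecture. Our contributions are the following.

- We show that it fails on **every** class-balanced dataset with independent inputs and $m\ge4$ sufficiently large classes. This holds at every depth $L\ge3$ and for every analytic activation that has positive derivative and is bounded below. The local minimum has training accuracy at most $3/m$ (Theorem 5.1).
- We prove that gradient descent converges to such minima from an open set of initializations. We also extend the result to arbitrary distinct inputs when a wide layer precedes the pyramid (Corollaries 5.2 and 5.3).
- We characterize the architectures for which the conjecture is true, including those with scalar output (Theorem 6.1). With two hidden layers, we show that it is true for almost all labels (Theorem 6.2). Balanced one-hot labels lie in the exceptional null set.

## 2 Related Work

**Landscape Guarantees for Independent Inputs.** The full-rank criterion is due to Gori and Tesi [7] and was generalized in [11]. Nouiehed and Razaviyayn [12] extend it, for local minima, to nonsmooth activations, and retain the rank condition. Nguyen [10] proves that sublevel sets are connected when the widths strictly decrease and the activation is a monotone bijection of $\mathbb R$. This does not exclude non-strict local minima, which are the kind we construct. Pyramidal linear networks have no spurious local minima [8].

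**Constructions of Spurious Local Minima.** Yun, Sra and Jadbabaie [14] construct spurious minima for ReLU-like activations when no linear model fits the data. Goldblum et al. [6] likewise embed linear models in deep networks. For smooth activations, the general construction of Ding, Li and Sun [4] takes $N>d^2/2+3d/2$ samples in dimension $d$ and designs the labels.

Nguyen and Hein made a second conjecture, for arbitrary distinct inputs and one very wide layer. Petzka and Sminchisescu [13] refuted that conjecture with a regression example obtained by neuron splitting [5]. To our knowledge, the conjecture for independent inputs has remained open. Our Corollary 5.3 also gives counterexamples to the second conjecture in which neither the inputs nor the labels are designed.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_j$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. Scalar functions act entrywise, and $\nabla$ denotes a gradient or Jacobian. Local minima need not be strict. A local minimum is *spurious* if it is not global.

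### 3.2 Problem Settings

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R^m$ for $i=1,\dots,N$. A network with widths $n_1,\dots,n_L=m$ and parameters $\theta=(W_k,b_k)_{k=1}^L$ computes

$$a_0=x,\qquad z_k=W_ka_{k-1}+b_k,\qquad a_k=\sigma(z_k)\ \ (k<L),\qquad f_\theta(x)=\tau(z_L).$$

We allow both a linear output, $\tau=\mathrm{id}$, and $\tau=\sigma$, which is the model of [11]. The values on sample $i$ are denoted by $z_{k,i}$ and $a_{k,i}$. The loss is

$$\Phi(\theta)=\sum_{i=1}^N\|f_\theta(x_i)-y_i\|^2 .$$

**Assumption 3.1 (Independent inputs).** The vectors $(x_i,1)\in\mathbb R^{d+1}$ are linearly independent.

**Assumption 3.2 (Pyramidal widths).** $n_1\ge n_2\ge\dots\ge n_L$.

**Assumption 3.3 (Activation).** $\sigma$ is real analytic and bounded below, and $\sigma'>0$.

Sigmoid, tanh and softplus satisfy Assumption 3.3. These three functions belong to the class considered in [11], as does every bounded function satisfying the assumption.

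## 4 Reformulation with Free Hidden Variables

Under Assumption 3.1, the first-layer outputs can be treated as free variables. Similar devices appear in auxiliary-variable training [2, 3] and in unconstrained feature models [9]. We choose coordinates suited to points where $W_2$ has rank one.

Let $\vartheta=(W_k,b_k)_{k\ge3}$, and let $G_\vartheta(z)$ be the output when $z_2=z$. Give sample $i$ the variables $s_i\in\mathbb R$ and $t_i\in\mathbb R^{n_1-1}$, and define

$$f_i=G_\vartheta(us_i+Ut_i+\beta),\qquad \Psi(\xi,s,t)=\sum_{i=1}^N\|f_i-y_i\|^2,\qquad \xi=(u,U,\beta,\vartheta).$$

Here $u,\beta\in\mathbb R^{n_2}$ and $U\in\mathbb R^{n_2\times(n_1-1)}$. **The first row of $(u,U,\beta)$ is fixed to $(1,0,0)$.**

**Lemma 4.1.** *Suppose that Assumptions 3.1–3.3 hold and $L\ge3$.*

1. *If all labels lie in $\tau(\mathbb R)^m$, then $\min\Phi=0$.*
2. *Let $(\xi^*,s^*,t^*)$ be a point with $U^*=0$. There is a $\theta^*$ with $\operatorname{rank}W_2=1$ and a continuous map $\theta\mapsto(\xi,s,t)$, defined near $\theta^*$, that sends $\theta^*$ to this point and preserves all $N$ outputs. In particular, if the point is a local minimum of $\Psi$, then $\theta^*$ is a local minimum of $\Phi$.*

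The proof is in Appendix A. Around a base point with outputs $f_i^*$, we put $R_i=y_i-f_i^*$ and $D^2=\sum_i\|f_i-f_i^*\|^2$. Then

$$\Psi-\Psi^*=D^2-2\sum_i\langle R_i,\,f_i-f_i^*\rangle. \tag{1}$$

**Cost of increasing the rank.** The matrix $U$ measures how far $W_2$ is from rank one. At $U=0$ the variables $t_i$ have no effect, so samples with the same output can be given different values of $t_i$. A nonzero $U$ then pulls their outputs apart. We will arrange that $\|U\|=O(D)$. The additional expressiveness of nearby full-rank weights therefore has a cost in (1), and we show that this cost exceeds the gain.

## 5 Spurious Local Minima on Classification Data

### 5.1 Existence on Every Balanced Dataset

We encode class $j$ by the label $\tau(0)\mathbf 1+\kappa e_j$. For $\tau=\mathrm{id}$ and $\kappa=1$, this is the usual one-hot encoding.

**Theorem 5.1.** *Suppose that Assumptions 3.1–3.3 hold, $L\ge3$ and $m\ge4$. Let the data consist of $m$ classes with $K\ge n_1n_2$ samples each. Let $\kappa>0$ be arbitrary if $\tau=\mathrm{id}$, and below a positive threshold independent of the inputs if $\tau=\sigma$. Then $\min\Phi=0$, and $\Phi$ has a local minimum $\theta^*$ with the following properties.*

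1. *Classes $1$ and $2$ are fitted exactly, and all other samples receive the same output.*
2. *$\Phi(\theta^*)=\kappa^2K(m-3)$.*
3. *For some $c_0>0$ and all $\theta$ near $\theta^*$,*

$$\Phi(\theta)-\Phi(\theta^*)\ge c_0\sum_i\|f_\theta(x_i)-f_{\theta^*}(x_i)\|^2 .$$

The proof is in Appendix B. The best constant predictor has loss $\kappa^2K(m-1)$. Thus $\theta^*$ retains a fraction $(m-3)/(m-1)$ of that loss, and its training accuracy is at most $3/m$.

The proof has two parts. First, we build a rank-one network whose output, as a function of $s$, travels repeatedly between the labels of classes 1 and 2 and the mean of the other labels. These repeated visits force $\|U\|=O(D)$. Second, we divide the merged classes between two visits. Separating them at either visit disturbs a fitted class by more than it gains.

### 5.2 Gradient Descent and Wide Networks

**Corollary 5.2.** *In the setting of Theorem 5.1, there are $\eta_0>0$ and a nonempty open set of initializations from which gradient descent, with any constant step size in $(0,\eta_0]$, converges to a point with the same training outputs as $\theta^*$.*

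Such failure therefore has positive probability under any initialization with a positive density. We make no claim about the size of this probability.

**Corollary 5.3.** *Suppose that the inputs are only assumed to be distinct. Place any number of additional trainable $\sigma$-layers in front of the network, the last of which has at least $N-1$ units. Then Theorem 5.1 and Corollary 5.2 remain true.*

Both proofs are in Appendix C. For example, take any ten classes of $5000$ distinct inputs each, and a tanh network with widths $50000,70,70,10$ and linear output. Its loss has a local minimum with training accuracy at most $30\%$.

## 6 Architectures Without Spurious Local Minima

Theorem 5.1 does not cover shallow networks or networks with fewer than four outputs. The next result classifies all pyramidal architectures.

**Theorem 6.1.** *Fix widths satisfying Assumption 3.2 and either type of output layer.*

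1. *Suppose that $L\le2$ or $n_3=1$. Under Assumptions 3.1 and 3.3, every local minimum has zero loss, whatever the labels.*
2. *Suppose that $L\ge3$ and $n_3\ge2$. There are a bounded activation satisfying Assumption 3.3 and an integer $N_0$ with the following property. For any $N\ge N_0$ inputs satisfying Assumption 3.1, there are labels for which $\min\Phi=0$ and $\Phi$ has a spurious local minimum.*

The proof is in Appendix D. For scalar outputs and hidden widths at least two, the conjecture is thus true with two hidden layers and false with three or more. Unlike in Theorem 5.1, the activation in part 2 is constructed in the proof.

Finally, we show that both the sample size and the structure of the labels matter in Theorem 5.1.

**Theorem 6.2.** *Under Assumptions 3.1–3.3, every local minimum has zero loss in each of the following cases.*

1. *$N\le n_{L-1}$.*
2. *$L=3$, and the label matrix lies outside a Lebesgue null subset of $\mathbb R^{m\times N}$.*

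The proof is in Appendix E.

## 7 Conclusion

We showed that linearly independent inputs do not protect pyramidal networks from spurious local minima, and we identified the architectures for which they always do. The failure occurs with standard activations on ordinary balanced classification labels, and gradient descent can converge to the resulting minima. Two questions remain open: whether the scalar-output failure occurs for a standard activation such as tanh, and whether almost all labels are free of spurious minima when $L\ge4$.

## A Proof of Lemma 4.1

By Assumption 3.1, the linear map $(W_1,b_1)\mapsto(z_{1,i})_i$ is onto. Hence the $a_{1,i}$ can take arbitrary values in the open set $\sigma(\mathbb R)^{n_1}$. Any small change of these values is produced by a small change of $(W_1,b_1)$.

**Part 1.** We solve backward through invertible layers, as in [2, 10]. Take $W_k=[I\ 0]$ and $b_k=0$ for $2\le k<L$. Each coordinate of $a_{L-1}$ is then an iterate of $\sigma$ applied to the corresponding coordinate of $z_1$, and it ranges over an open interval. Let the last layer rescale and shift the first $m$ coordinates so that this interval covers every entry of every $\tau^{-1}(y_i)$. Now solve for the $z_{1,i}$.

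**Part 2.** Put $c=\sigma(0)$. For small $\varepsilon>0$, we can choose

$$a_{1,i}=c\mathbf 1+\varepsilon(s_i^*,t_i^*),\qquad W_2=u^*e_1^\top/\varepsilon,\qquad b_2=\beta^*-cu^*/\varepsilon,\qquad \vartheta=\vartheta^*.$$

This defines $\theta^*$. For nearby $\theta$, set $s_i=(z_{2,i})_1$ and $t_i=\varepsilon^{-1}((a_{1,i})_j-c)_{j\ge2}$. Since $(W_2)_{11}\ne0$, the coordinate $(a_{1,i})_1$ is an affine function of $(s_i,t_i)$, with coefficients that are continuous in $\theta$ and independent of $i$. Substitution gives $z_{2,i}=us_i+Ut_i+\beta$, where $(u,U,\beta)$ is continuous in $\theta$, has first row $(1,0,0)$, and equals $(u^*,0,\beta^*)$ at $\theta^*$. ∎

## B Proof of Theorem 5.1

### B.1 Preliminary Results

We first construct the second layer.

**Lemma B.1 (Interpolating path).** *Let $n\ge2$, $\eta>0$, and $p_0,\dots,p_n\in\mathbb R^2$, where $p_0,p_1,p_2$ are not collinear. There are $u,\beta\in\mathbb R^n$ with $u_1=1$, $\beta_1=0$, and nodes $\nu_0<\dots<\nu_n$, such that the points $\zeta_c=u\nu_c+\beta$ have the following properties.*

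*(a) The vectors $\sigma(\zeta_0),\dots,\sigma(\zeta_n)$ are affinely independent. Thus any scalar or vector data $\omega=(\omega_0,\dots,\omega_n)$ have a unique interpolant $I_\omega(z)=A\sigma(z)+\alpha$ with $I_\omega(\zeta_c)=\omega_c$.*

*(b) There are $\mu_1,\dots,\mu_n>0$ such that, for all $\omega$ and all $c\ge1$,*

$$\|\mu_c^{-1}\nabla I_\omega(\zeta_c)u-(\omega_c-\omega_{c-1})\|\le\eta\|\omega\|.$$

*(c) If $\det[\nabla I_p(\zeta_c)u,\ \nabla I_p(\zeta_c)v]=0$ for all $c\ge1$, then $v\in\mathbb Ru$.*

*Proof.* Subtracting a constant from $\sigma$ does not affect the claims, so assume $\inf\sigma=0$. It suffices to prove (b) for scalar data. We use induction on $n$, with strict inequality in (b) for $\omega\ne0$. The induction starts at $n=1$ with $\nu_0=0$ and $\nu_1=1$. There (a) and (c) are immediate, and the error in (b) is zero for $\mu_1=\sigma'(1)/(\sigma(1)-\sigma(0))$.

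Suppose that $u^\circ,\beta^\circ\in\mathbb R^{n-1}$ and $\nu_0,\dots,\nu_{n-1}$ have been constructed. Write $I_\omega^\circ$ for the interpolant of $\omega_0,\dots,\omega_{n-1}$, and put $\ell_\omega(s)=I^\circ_\omega(u^\circ s+\beta^\circ)$.

The analytic curve $\ell_p$ passes through $p_0,\dots,p_{n-1}$, so it lies in no line through $p_n$. Hence

$$H(s)=\det[p_n-\ell_p(s),\ \ell_p'(s)]$$

is not identically zero. Otherwise $\ell_p-p_n$ would have constant direction on an interval, and by analyticity the whole curve would lie in such a line. The zeros of $H$ are therefore isolated. Choose $\nu_n>\nu_{n-1}$ with $H(\nu_n)\ne0$, so close to $\nu_{n-1}$ that $|\ell_\omega(\nu_n)-\omega_{n-1}|\le\eta\|\omega\|/2$ for all $\omega$.

Add the neuron $\varphi(s)=\sigma(M(s-\nu_n))$, that is, set $u=(u^\circ,M)$ and $\beta=(\beta^\circ,-M\nu_n)$. As $M\to\infty$, we have $\varphi(\nu_c)\to0$ for $c<n$. Since $\sigma$ is bounded below, the positive function $M\mapsto\sum_{c<n}\sigma'(M(\nu_c-\nu_n))$ is integrable on $(0,\infty)$. So there is a sequence $M\to\infty$ along which also $\varphi'(\nu_c)\to0$ for all $c<n$. All limits below are taken along this sequence. At the new node, $\varphi(\nu_n)=\sigma(0)>0$ and $\varphi'(\nu_n)=M\sigma'(0)$.

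The interpolation matrix converges to an invertible block-triangular matrix, which gives (a) for large $M$. The constant term and the coefficients of the old neurons converge to those of $I^\circ_\omega$. The coefficient of $\varphi$ converges to $(\omega_n-\ell_\omega(\nu_n))/\sigma(0)$. With $\mu_n=M\sigma'(0)/\sigma(0)$, we obtain

$$\nabla I_\omega(\zeta_c)u\to\ell_\omega'(\nu_c)\quad(c<n),\qquad \mu_n^{-1}\nabla I_\omega(\zeta_n)u\to\omega_n-\ell_\omega(\nu_n).$$

These are limits of linear functionals of $\omega$, so (b) holds for large $M$.

For (c), subtract a multiple of $u$ so that $v=(v^\circ,0)$. Consider the linear map sending $v^\circ$ to the $n$ determinants in (c), with the last one divided by $\mu_n$. In the limit, the first $n-1$ entries are the determinants of the previous step, whose common kernel is $\mathbb Ru^\circ$. The last entry, evaluated at $v^\circ=u^\circ$, tends to $H(\nu_n)\ne0$. The limiting map is thus injective, and so is the map for large $M$. ∎

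### B.2 Construction of the Base Point

Put $n=n_2$, $r=n_{L-1}$ and $g=m-2$, so that $n\ge r\ge m\ge4$. Apply Lemma B.1 to

$$p_0=e_1,\quad p_1=0,\quad p_2=e_2,\quad p_3=0,\quad (p_4,p_5,p_6,\dots)=(e_1,e_2,e_1,\dots).$$

This gives $u^*$, $\beta^*$ and the nodes. Set $U^*=0$.

**Samples.** Each sample of class 1 or 2 forms a *block* by itself. Divide the other samples into $K$ *mixed blocks*, each containing one sample from each of the classes $3,\dots,m$. Assign the blocks to nodes as follows.

- Each node $c\ge4$ receives $n_1$ samples of the class $j$ for which $p_c=e_j$.
- Nodes 0 and 2 receive the remaining samples of classes 1 and 2, respectively.
- Nodes 1 and 3 receive $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$ mixed blocks, respectively.

Let $N_c$ be the number of samples at node $c$. Each of the classes 1 and 2 supplies at most $(n-2)/2$ of the nodes $c\ge4$. Since $K\ge n_1n$, this gives $N_0,N_2\ge K/2+n_1$. Also $N_1,N_3\le g(K+1)/2$. Therefore

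$$N_c<gN_{c-1}\qquad(c=1,3). \tag{2}$$

Every sample at node $c$ gets $s_i^*=\nu_c$, and all samples of a block get the same $t_i^*$. Each node has at least $n_1$ blocks. We can thus choose the $t_i^*$ so that all of the values $0,e_1,\dots,e_{n_1-1}$ occur at every node.

**Intermediate layers.** Let $q_c\in\{0,1\}^r$ have first two coordinates $p_c$. For $3\le j\le r$, let its $j$th coordinate be 1 exactly when $c=j$. Then $q_0,\dots,q_r$ are affinely independent.

We arrange that $a_{L-1}$ is an invertible affine function of $\chi(I_q(z_2))$, where $\chi$ is a scalar function with $\chi(0)=0$, $\chi(1)=1$ and $\chi'>0$. For $L=3$, this already holds with $\chi=\mathrm{id}$. For $L\ge4$, take $z_3=(\varepsilon I_q(z_2),0)$, and take $W_k=[I\ 0]$, $b_k=0$ for $4\le k<L$. If $\tilde\sigma$ is the $(L-3)$-fold iterate of $\sigma$, then

$$\chi(x)=\frac{\tilde\sigma(\varepsilon x)-\tilde\sigma(0)}{\tilde\sigma(\varepsilon)-\tilde\sigma(0)}$$

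has the required properties, and $\chi'(0),\chi'(1)\to1$ as $\varepsilon\to0$.

**Output layer.** Let $\bar e=g^{-1}\sum_{j=3}^me_j\in\mathbb R^m$. Define $\hat e_c\in\mathbb R^m$ to be $e_1$, $e_2$ or $\bar e$ according as $p_c$ is $e_1$, $e_2$ or $0$. Let $z_L$ be the affine function of $\chi(I_p(z_2))\in\mathbb R^2$ for which the output at node $c$ is $\tau(0)\mathbf 1+\kappa\hat e_c$. The linear part of this function is injective, as its first two coordinates show. This completes $\vartheta^*$.

Let $\Pi$ be the orthogonal projection onto

$$E=\{v\in\mathbb R^m:\ v_1=v_2=0,\ \mathbf 1^\top v=0\}.$$

Its kernel consists of the vectors whose coordinates $3,\dots,m$ agree. Thus $\Pi W_L^*=0$ and $\Pi b_L^*=0$. Classes 1 and 2 have zero residual, and a sample of class $j\ge3$ has $R_i=\kappa\Pi e_j$. For each mixed block $B$, it follows that

$$\sum_{i\in B}R_i=0,\qquad \sum_{i\in B}R_iR_i^\top=\kappa^2\Pi. \tag{3}$$

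Since $\operatorname{tr}\Pi=m-3$, the base point has properties 1 and 2 of the theorem.

### B.3 Properties of the Base Point

Put $J_c=\nabla G_{\vartheta^*}(\zeta_c)$ and $T_c=J_cu^*$. Along the base curve $z_2=u^*s+\beta^*$, let $a(s)$ be the value of $a_{L-1}$, and let $\pi(s)$ be the common value of coordinates $3,\dots,m$ of $z_L$. For a matrix $w\in\mathbb R^{m\times(r+1)}$ with columns in $E$, define

$$\rho_w(s)=\tau'(\pi(s))\,w\binom{a(s)}{1},\qquad Q(w)=\sum_{c=0}^nN_c\|\rho_w(\nu_c)\|^2 .$$

Thus $\rho_w(s)$ is the first-order change of the output when $w$ is added to $(W_L^*,b_L^*)$. The quadratic form $Q$ is positive definite, because the points $a(\nu_c)$ affinely span $\mathbb R^r$.

**Lemma B.2.** *Let $\eta$ and $\varepsilon$ be sufficiently small, and likewise $\kappa$ if $\tau=\sigma$.*

*(a) $T_c\ne0$ for all $c\ge1$. If $J_cv\in\mathbb RT_c$ for all $c\ge1$, then $v\in\mathbb Ru^*$.*

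*(b) There is $\lambda\in(0,1)$ such that, for all $w$,*

$$\sum_{c\in\{1,3\}}\frac{\kappa^2N_c}{g}\,\frac{\|\rho_w'(\nu_c)\|^2}{\|T_c\|^2}\le\lambda^2Q(w).$$

*Proof.* In this proof, $o(1)$ refers to the joint limit of the small parameters in the statement.

Let $\psi(s)$ be any affine function of $a(s)$, with node values $\omega_c=\psi(\nu_c)$. We can write $\psi(s)=A\chi(I_q(u^*s+\beta^*))+\alpha$, so that $\omega_c=Aq_c+\alpha$. Since the $q_c$ affinely span $\mathbb R^r$, we have $\|A\|\le C\|\omega\|$, where $C$ depends only on the widths. The chain rule and Lemma B.1(b) give

$$\psi'(\nu_c)=\mu_c\big(\omega_c-\omega_{c-1}+o(1)\|\omega\|\big)\qquad(c\ge1). \tag{4}$$

First apply (4) to $\psi=z_L$, whose node values are $\kappa(\hat e_c+o(1))/\tau'(0)$. This yields

$$T_c=\mu_c\kappa\,(\hat e_c-\hat e_{c-1}+o(1)),\qquad \pi'(\nu_c)=O(\mu_c\kappa).$$

Consecutive $\hat e_c$ differ, so $T_c\ne0$. By construction, $J_c$ is an injective matrix times $\nabla I_p(\zeta_c)$. The rest of (a) therefore follows from Lemma B.1(c).

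For $c=1,3$, we also get $\|T_c\|^2=\mu_c^2\kappa^2(1+1/g+o(1))$. Now apply (4) to $\psi=w\binom a1$. In $\rho_w'=\tau'(\pi)\psi'+\tau''(\pi)\pi'\psi$, the second term vanishes if $\tau=\mathrm{id}$, and at node $c$ it is $O(\mu_c\kappa\|\omega\|)$ otherwise. Hence

$$\rho_w(\nu_c)=(\tau'(0)+o(1))\,\omega_c,\qquad \rho_w'(\nu_c)=\mu_c\tau'(0)\big(\omega_c-\omega_{c-1}+o(1)\|\omega\|\big).$$

After division by $\tau'(0)^2$, and up to errors $o(1)\|\omega\|^2$, the left side of (b) and $Q(w)$ are respectively

$$\sum_{c\in\{1,3\}}\frac{N_c}{g+1}\|\omega_c-\omega_{c-1}\|^2\qquad\text{and}\qquad\sum_{c=0}^nN_c\|\omega_c\|^2 .$$

By the Cauchy–Schwarz inequality,

$$\frac{N_c}{g+1}\|\omega_c-\omega_{c-1}\|^2\le\frac{1+N_c/N_{c-1}}{g+1}\Big(N_c\|\omega_c\|^2+N_{c-1}\|\omega_{c-1}\|^2\Big).$$

The factor on the right is less than 1 by (2), and it does not depend on the small parameters. Since the pairs of nodes $\{0,1\}$ and $\{2,3\}$ are disjoint, (b) follows. ∎

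### B.4 Local Minimality

Fix the construction so that Lemma B.2 holds. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $(\xi,s,t)$ tending to the base point.

**(I) Bound on $U$.** Let $i,j$ be samples at the same node $c$. Then $f_i^*=f_j^*$, so $f_i-f_j=O(D)$. On the other hand, $f_i-f_j=(J_c+o(1))(z_{2,i}-z_{2,j})$, which gives

$$f_i-f_j=T_c(s_i-s_j)+J_cU(t_i^*-t_j^*)+o\big(|s_i-s_j|+\|U\|\big). \tag{5}$$

For each $c\ge1$ and $k\le n_1-1$, choose such a pair with $t_i^*-t_j^*=e_k$, and put $h_{ck}=s_i-s_j$. The linear map

$$(U,h)\mapsto(T_ch_{ck}+J_cUe_k)_{c,k}$$

is injective. Indeed, on its kernel Lemma B.2(a) gives $Ue_k\in\mathbb Ru^*$. The first row of $U$ is zero and $u_1^*=1$, so $U=0$. Then $h=0$, because $T_c\ne0$.

Consequently, (5) implies $\|U\|+\|h\|=O(D)+o(\|U\|+\|h\|)$, and so $\|U\|=O(D)$. Applying (5) again shows that $s_i-s_j=O(D)$ for any two samples at the same node $c\ge1$.

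**(II) Bound on the output layer.** Let $w=(\Pi W_L,\Pi b_L)$. Whenever $w=0$, coordinates $3,\dots,m$ of the output agree, so $\Pi G_\vartheta(z)=0$ for all $z$. Integrating the derivative with respect to $w$, we can write

$$\Pi G_\vartheta(z)=\Lambda(\vartheta,z)[w],$$

where $\Lambda$ is a smooth family of linear maps and $\Lambda(\vartheta^*,u^*s+\beta^*)[w]=\rho_w(s)$. For a sample $i$ at node $c$, this gives

$$\Pi(f_i-f_i^*)=\rho_w(\nu_c)+o(\|w\|). \tag{6}$$

Since $Q$ is positive definite, $\|w\|=O(D)$.

**(III) Expansion within a mixed block.** Consider a mixed block at node $c\in\{1,3\}$. Let $\bar s$ and $\bar f$ be the averages over the block, and put $h_i=s_i-\bar s$. All its samples have the same $t_i^*$. By (I), any two of them therefore satisfy

$$z_{2,i}-z_{2,j}=u^*(s_i-s_j)+o(D),\qquad s_i-s_j=O(D).$$

Expand the differences of $G_\vartheta$ and of $\Lambda(\vartheta,\cdot)[w]$ between these two points, and average over $j$. Using $\|w\|=O(D)$, we obtain

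$$f_i-\bar f=T_ch_i+o(D),\qquad \Pi(f_i-\bar f)=h_i\,\rho_w'(\nu_c)+o(D^2). \tag{7}$$

**(IV) Combining the bounds.** Write $c(i)$ for the node of sample $i$. Let $S=\sum_i\|T_{c(i)}\|^2h_i^2$, where this sum and the sums over $i$ below run over the samples in mixed blocks. Decompose $D^2$ into the errors of the block means and the deviations from those means. Equations (6) and (7) give

$$D^2\ge Q(w)+S-o(D^2).$$

The residuals lie in $E$ and sum to zero in each block. By (7), the Cauchy–Schwarz inequality, (3) and Lemma B.2(b),

$$\begin{aligned}
2\sum_i\langle R_i,f_i-f_i^*\rangle
&=2\sum_ih_i\langle R_i,\rho_w'(\nu_{c(i)})\rangle+o(D^2)\\
&\le2\sqrt S\,\Bigg(\sum_{c\in\{1,3\}}\frac{\kappa^2N_c}{g}\frac{\|\rho_w'(\nu_c)\|^2}{\|T_c\|^2}\Bigg)^{1/2}+o(D^2)\\
&\le\lambda\,(S+Q(w))+o(D^2)\ \le\ (\lambda+o(1))D^2 .
\end{aligned}$$

By (1), we have $\Psi-\Psi^*\ge\frac{1-\lambda}{2}D^2$ near the base point. Lemma 4.1 transfers this inequality to $\Phi$ and shows that $\min\Phi=0$. ∎

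## C Proofs of Corollaries 5.2 and 5.3

**Proof of Corollary 5.2.** We use the standard argument of [1]. Put $F=\Phi-\Phi(\theta^*)$. Since $F$ is analytic, the Łojasiewicz inequality gives $c>0$ and $\alpha\in(0,1)$ with $\|\nabla F\|\ge c|F|^\alpha$ near $\theta^*$. Choose a ball $B(\theta^*,2r)$ on which this inequality and property 3 of Theorem 5.1 hold. Let $1/\eta_0$ be a Lipschitz constant of $\nabla F$ on this ball.

Suppose that $\theta_k\in B(\theta^*,r)$. Since $\nabla F(\theta^*)=0$, the next iterate lies in $B(\theta^*,2r)$. With $F_k=F(\theta_k)\ge0$, the descent lemma gives

$$F_k-F_{k+1}\ge\tfrac12\|\nabla F(\theta_k)\|\,\|\theta_{k+1}-\theta_k\|.$$

If $F_k=0$, the iteration is stationary. Otherwise, concavity of $x^{1-\alpha}$ yields

$$\|\theta_{k+1}-\theta_k\|\le C\big(F_k^{1-\alpha}-F_{k+1}^{1-\alpha}\big),\qquad C=\frac{2}{c(1-\alpha)}.$$

Hence, if $\|\theta_0-\theta^*\|+CF_0^{1-\alpha}<r$, the iterates remain in $B(\theta^*,r)$ and their path has finite length. They converge to a critical point. There $F=0$ by the Łojasiewicz inequality, and property 3 identifies the outputs. ∎

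**Proof of Corollary 5.3.** We first make the outputs of the wide layer satisfy Assumption 3.1, as in [11, Lemma 4.3]. Pass a generic projection of the input through one unit of each earlier layer. The wide layer then has access to distinct numbers $s_1,\dots,s_N$.

Suppose that $\sum_ir_i\sigma(\mu s_i+b)=0$ for all $\mu,b$. Differentiating at $\mu=0$ gives $\sigma^{(k)}(b)\sum_ir_is_i^k=0$ for all $k$ and $b$. No polynomial satisfies Assumption 3.3, so $\sum_ir_is_i^k=0$ for every $k$, and hence $r=0$. The vectors $(\sigma(\mu s_i+b))_i$ therefore span $\mathbb R^N$, and $N-1$ of them complete $\mathbf 1$ to a basis.

Now use the outputs of the wide layer as the inputs in Lemma 4.1. The map in its part 2 is also continuous in the additional parameters, because they enter only through the $a_{1,i}$. The remaining arguments are unchanged. ∎

## D Proof of Theorem 6.1

### D.1 Architectures Where All Local Minima Are Global

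Let $\delta_{k,i}=\partial\Phi/\partial z_{k,i}$. Backpropagation gives

$$\delta_{k,i}=\operatorname{diag}(\sigma'(z_{k,i}))W_{k+1}^\top\delta_{k+1,i},\qquad \nabla_{(W_k,b_k)}\Phi=\sum_i\delta_{k,i}\,(a_{k-1,i}^\top,1). \tag{8}$$

The loss is zero if and only if all $\delta_{L,i}$ vanish. As in [8], we use the fact that a point with the same loss as a local minimum, and close enough to it, is itself a local minimum.

**Lemma D.1.** *Under Assumptions 3.1–3.3, every local minimum has $\delta_{1,i}=0$ and, if $L\ge2$, $\delta_{2,i}=0$ for all $i$.*

*Proof.* Assumption 3.1 and (8) give $\delta_{1,i}=0$, and hence $W_2^\top\delta_{2,i}=0$. If $W_2$ is injective, then it is invertible because $n_1\ge n_2$, and we are done.

Otherwise, take $0\ne v\in\ker W_2$. Replace $a_{1,i}$ by $a_{1,i}+\varepsilon v$ for a single sample $i$, as Appendix A permits. No $z_{2,j}$ or $\delta_{2,j}$ changes, so for small $\varepsilon$ the new point is a local minimum. Its gradient with respect to $W_2$ is $\varepsilon\delta_{2,i}v^\top$. Thus $\delta_{2,i}=0$. ∎

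**Proof of part 1.** Lemma D.1 covers $L\le2$. Suppose that $n_3=1$, so that $\delta_{k,i}$ is a scalar for $k\ge3$. If $W_3,\dots,W_L$ are all nonzero, then $\delta_{2,i}=0$ and (8) imply $\delta_{L,i}=0$.

Otherwise, let $k\ge3$ be the largest index with $W_k=0$. Layers below $k$ then affect neither the loss nor any $\delta_{k,i}$. Perturb $W_2,\dots,W_{k-1}$ slightly so that they have full row rank. The map $a_1\mapsto a_{k-1}$ now has a surjective derivative, so a further small perturbation changes $a_{k-1,i}$ for one sample $i$ only. Both perturbed points are local minima. Comparing their gradients with respect to $W_k$ gives $\delta_{k,i}=0$. All later weights are nonzero scalars, so $\delta_{L,i}=0$. ∎

### D.2 Architectures with Spurious Local Minima

**Lemma D.2.** *At finitely many distinct points, prescribe strictly increasing values, positive first derivatives and arbitrary second derivatives. Some bounded activation satisfying Assumption 3.3 has these values and derivatives.*

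*Proof.* Let the points be $\nu_1<\dots<\nu_p$. For $\varphi\in C^1(\mathbb R)$, let $\mathcal L(\varphi)$ list the numbers $\varphi(\nu_j)$, $\varphi'(\nu_j)$ and $\int_{\nu_j}^{\nu_{j+1}}\varphi$. Let $\mathcal O$ be the open set of lists whose entries of the first and third kinds are positive.

Each point of $\mathcal O$ equals $\mathcal L(\varphi)$ for some smooth, compactly supported $\varphi\ge0$. By Gaussian convolution and Riemann sums, this $\varphi$ is a $C^1$ limit on $[\nu_1,\nu_p]$ of finite positive combinations of Gaussian densities. The image of these combinations under $\mathcal L$ is thus a convex set whose closure contains the open set $\mathcal O$. It follows that the image itself contains $\mathcal O$. Take for $\sigma$ a suitable primitive of the combination with the required list. ∎

**Proof of part 2.** Here $n_2\ge n_3\ge2$. Define $\xi^*$ by

$$u=\mathbf 1,\qquad U=0,\qquad W_3=vw^\top,\qquad W_k=\mathbf 1\mathbf 1^\top\quad(k\ge4),$$

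where $v\in\mathbb R^{n_3}$ and $w\in\mathbb R^{n_2}$ both have the form $(1,\dots,1,-1)$. Let each of the vectors $\beta,b_3,\dots,b_L$ have distinct entries. Let $P$ be the number of free coordinates of $\xi$. We choose the samples and the activation together.

**(I) Tracks.** A *track* consists of a pair $(s,t)$ and, for each layer $k\ge2$ to which $\sigma$ is applied, three vectors $a_k$, $a_k'>0$ and $a_k''$. Its preactivations are $z_2=us+\beta$ and $z_k=W_ka_{k-1}+b_k$. The track prescribes

$$\sigma(z_k)=a_k,\qquad\sigma'(z_k)=a_k',\qquad\sigma''(z_k)=a_k''.$$

A finite family of tracks is *consistent* if all points at which $\sigma$ is prescribed are distinct and the prescribed values increase strictly with them. By Lemma D.2, any consistent family is realized by a single activation.

Given a consistent family, the tuples $(s,a_2,a_3,\dots)$ that can be added to it form an open set. This set is nonempty. First choose $s$ outside a finite set. Once $z_k$ has new and distinct entries, the permitted $a_k$ form a nonempty open set. Outside finitely many hyperplanes, they give $z_{k+1}$ new and distinct entries. Consistency does not restrict $t$, $a_k'$ or $a_k''$.

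Equip a track with a vector $\phi\in\mathbb R^m$, and let $f$ be its output as a function of $(\xi,s,t)$. Put $\Sigma_k=\operatorname{diag}(a_k')$, with $\Sigma_L=I$ if $\tau=\mathrm{id}$. Define $d_L=\Sigma_L\phi$ and $d_k=\Sigma_kW_{k+1}^\top d_{k+1}$. In particular, $d_2=(v^\top d_3)\Sigma_2w$. The gradient $\gamma=\nabla_\xi(\phi^\top f)\in\mathbb R^P$ at $\xi^*$ satisfies

$$\langle\gamma,\dot\xi\rangle=d_2^\top(\dot us+\dot Ut+\dot\beta)+\sum_{k=3}^Ld_k^\top(\dot W_ka_{k-1}+\dot b_k). \tag{9}$$

It does not depend on any $a_k''$.

**(II) Samples that control all parameters.** Call a track an *anchor* if $\phi$ is a coordinate vector, $w^\top\Sigma_2u=0$ and $v^\top d_3\ne0$. At an anchor, $\partial_sz_3=0$. Therefore

$$\partial_sf=0,\qquad \phi^\top\partial_s^2f=(v^\top d_3)\,w^\top a_2''.$$

The second quantity can be given either sign without changing $\gamma$.

We claim that the gradients of the anchors that can be added to any consistent family span $\mathbb R^P$. Suppose that $\dot\xi$ is orthogonal to all of them. For $2\le k<L$, multiplying $\Sigma_k$ by a positive number preserves the anchor conditions and rescales exactly the terms of (9) from layers $2,\dots,k$. Hence the term of each layer vanishes separately.

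For fixed $(s,t,a_2,\dots)$, the possible vectors $d_2$ span $u^\perp$. So $\dot us+\dot Ut+\dot\beta\in\mathbb Ru$. Its first entry is zero, so it vanishes. This holds on an open set of $(s,t)$, and thus $(\dot u,\dot U,\dot\beta)=0$.

For $k\ge3$, the possible vectors $d_k$ span $\mathbb R^{n_k}$. For $k=L$, this follows by varying $\phi$. For $k<L$, it follows by varying $\Sigma_k$, since $W_{k+1}^\top d_{k+1}$ has positive entries. Thus $\dot W_ka_{k-1}+\dot b_k=0$ on an open set of $a_{k-1}$. We conclude that $\dot\xi=0$, which proves the claim.

We may therefore add $2P$ anchors, one at a time, whose gradients form two bases of $\mathbb R^P$. Expanding a vector that has no zero coordinate in either basis gives a relation $\sum_i\alpha_i\gamma_i=0$ with every $\alpha_i\ne0$. Choose the second derivatives so that $\alpha_i\phi_i^\top\partial_s^2f>0$ at anchor $i$.

At $\xi=\xi^*$, the function $\alpha_i\phi_i^\top f$ is independent of $t$ and has a local minimum at $s_i^*$. Hence, near the base point,

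$$\alpha_i\phi_i^\top(f_i-f_i^*)\ge\alpha_i\langle\gamma_i,\xi-\xi^*\rangle-o(\|\xi-\xi^*\|).$$

For $\dot\xi\ne0$, the numbers $\alpha_i\langle\gamma_i,\dot\xi\rangle$ sum to zero and are not all zero. By compactness, their maximum is at least $c\|\dot\xi\|$ for some $c>0$. It follows that

$$\|\xi-\xi^*\|=O(D). \tag{10}$$

**(III) Samples that carry the residual.** Add $P+1$ further tracks with $\phi\ne0$, $v^\top d_3=0$ and $w^\top\Sigma_2u\ne0$. If $L=3$, take $\phi\perp\Sigma_3v$, which is possible because $m=n_3\ge2$. If $L\ge4$, take $\phi=e_1$ and choose $\Sigma_3$ accordingly, which is possible because $v$ has entries of both signs.

For these tracks $d_2=0$. Thus $\phi^\top\partial_sf=0$, and $\gamma$ does not depend on $t$. Their gradients satisfy a nontrivial relation $\sum_ir_i\gamma_i=0$. Discard the tracks with $r_i=0$. If $L\ge4$, then $\phi_i^\top\partial_s^2f$ is a nonconstant affine function of $a_3''$, because $\partial_sz_3\ne0$. In that case choose $a_3''$ so that $r_i\phi_i^\top\partial_s^2f>0$. Now fix $\sigma$ by Lemma D.2.

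Put $h_i=s_i-s_i^*$. Taylor expansion in $(\xi,s_i)$, uniformly for $t_i$ near $t_i^*$, together with (10) gives

$$r_i\phi_i^\top(f_i-f_i^*)=r_i\langle\gamma_i,\xi-\xi^*\rangle+\tfrac12\big(r_i\phi_i^\top\partial_s^2f\big)h_i^2+O\big(|h_i|^3+|h_i|D+D^2\big).$$

If $L\ge4$, the positive quadratic term absorbs the errors involving $h_i$, up to $O(D^2)$. If $L=3$, then $\partial_sf=(w^\top\Sigma_2u)\Sigma_3v\ne0$, and so $h_i=O(D)$ by (10). In both cases, summing over these tracks yields

$$\sum_ir_i\phi_i^\top(f_i-f_i^*)\ge-CD^2 .$$

**(IV) Choice of labels.** Give the tracks of (III) the labels $y_i=f_i^*-\varepsilon r_i\phi_i$. Give the anchors, and any number of further samples, the labels $y_i=f_i^*$. By (1),

$$\Psi-\Psi^*\ge(1-2\varepsilon C)D^2,$$

where $C$ does not depend on $\varepsilon$. For small $\varepsilon>0$, the labels lie in $\tau(\mathbb R)^m$ and the base point is a local minimum with positive loss. Lemma 4.1 completes the proof, with $N_0=3P+1$. ∎

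## E Proof of Theorem 6.2

**Lemma E.1.** *Let $k<L$, and suppose that all $\delta_{k,i}$ vanish at every local minimum. At any local minimum where some $\delta_{k+1,j}\ne0$, the vectors $(a_{k,i},1)$ span $\mathbb R^{n_k+1}$.*

*Proof.* Otherwise there are $v\ne0$ and $\alpha$ with $v^\top a_{k,i}+\alpha=0$ for all $i$. Add $\varepsilon\delta_{k+1,j}(v^\top,\alpha)$ to $(W_{k+1},b_{k+1})$. No preactivation changes, so for small $\varepsilon$ the new point is a local minimum. By (8), its $\delta_{k,j}$ equals $\varepsilon\|\delta_{k+1,j}\|^2\operatorname{diag}(\sigma'(z_{k,j}))v\ne0$, a contradiction. ∎

**Proof of part 1.** If $N\le n_{L-1}$, then $N$ vectors cannot span $\mathbb R^{n_k+1}$ for any $k<L$. Induction from Lemma D.1, using Lemma E.1, gives $\delta_{L,i}=0$ at every local minimum. ∎

**Proof of part 2.** Write $\Phi_Y$ for the loss with label matrix $Y$, and consider a local minimum with positive loss. Let $Z$, $\Delta$ and $A$ be the matrices with columns $z_{3,i}$, $\delta_{3,i}$ and $(a_{2,i},1)$. Then $\Delta\ne0$. Lemmas D.1 and E.1 and equation (8) give

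$$W_3^\top\Delta=0,\qquad \Delta A^\top=0,\qquad \operatorname{rank}A=n_2+1 .$$

In particular, $q=\operatorname{rank}W_3<m\le n_2$. Let $\tilde Z$ be $Z$ with its mean column subtracted from each column. Since $A$ has full row rank, $\tilde Z$ has the same column space as $W_3$. Therefore $(Z,\Delta)$ belongs to the vector bundle

$$\mathcal N_q=\{(Z,\Delta):\ \operatorname{rank}\tilde Z=q,\ \tilde Z^\top\Delta=0,\ \Delta Z^\top=0,\ \Delta\mathbf 1=0\}.$$

The codimension of its base in $\mathbb R^{m\times N}$ and the dimension of its fibers both equal $(m-q)(N-1-q)$. So $\dim\mathcal N_q=mN$. The labels are recovered by the smooth entrywise formula

$$Y=\tau(Z)-\frac{\Delta}{2\tau'(Z)}. \tag{11}$$

Fix $q$ and a closed ball $B$ in parameter space with rational center and radius. Let $\mathcal S$ be the set of pairs $(\theta,Y)$ such that $\theta$ lies in the interior of $B$, minimizes $\Phi_Y$ over $B$, has positive loss, and has $\operatorname{rank}W_3=q$. Countably many such sets cover all local minima with positive loss. Each $\mathcal S$ is locally closed. Its image $\mathcal S'$ in $\mathcal N_q$ is thus a countable union of compact sets, and hence measurable.

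Fix a matrix $Z$ over which $\mathcal S'$ is nonempty. Choose one $(\theta_0,Y_0)\in\mathcal S$ producing $Z$, and let $A_0$ be its matrix $A$. If $(\theta,Y)\in\mathcal S$ also produces $Z$, then $\theta_0$ has the same outputs as $\theta$. So $\theta_0$ also minimizes $\Phi_Y$ over $B$, and its stationarity gives $\Delta A_0^\top=0$ for the $\Delta$ belonging to $(\theta,Y)$. Since $\operatorname{rank}A_0=n_2+1>q+1$ and $q<m$, this condition defines a proper subspace of the fiber over $Z$.

By Fubini's theorem, $\mathcal S'$ is null in $\mathcal N_q$. The smooth map (11), between manifolds of the same dimension, sends it to a null set of labels. Taking the countable union completes the proof. ∎
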